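\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}

\title{The Degree of Extremal Functions in Crouzeix's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix whose spectrum is interior to its numerical range $W(A)$. The functions attaining the best constant in Crouzeix's inequality for $A$ are finite Blaschke products composed with a conformal map. We prove that their degree is at most an absolute constant times $(\diam W(A)/\beta(A))^2$, where $\beta(A)$ is the Frobenius distance from $A$ to the matrices with a reducing eigenvector. This bound does not involve $n$, and it is sharp up to the constant. We then find the best constant and all extremal functions for an $R$-diagonal operator on each centered disk whose radius lies strictly between its spectral radius and its norm. These operators are the limits of bi-unitarily invariant random matrices without outlying singular values, and we show that no degree is lost in the limit. In particular, outside an event of exponentially small probability, every extremal function of a Ginibre matrix has degree exactly one.
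\end{abstract}

\section{Introduction}

\subsection{Motivation}
For a Hilbert space contraction $T$ and a polynomial $p$, von Neumann's inequality bounds $\|p(T)\|$ by the supremum of $|p|$ on the unit disk $\D$. Many of its variants are estimates for
\[
K(A,\Omega):=\sup\{\|f(A)\|: f\in H^\infty_1(\Omega)\}.
\]
Here $\Omega$ is a bounded simply connected domain containing the spectrum $\sigma(A)$, and $H_1^\infty(\Omega)$ is the closed unit ball of $H^\infty(\Omega)$. A function $f$ attaining the supremum is \emph{extremal} for $(A,\Omega)$, and a unit vector at which $f(A)$ attains its norm is an \emph{extremal vector}.

The best known case is that of an $n\times n$ matrix $A$ whose spectrum lies in the interior of the numerical range $W(A)=\{\langle Ax,x\rangle:\|x\|=1\}$. The number $\psi(A):=K(A,W(A)^\circ)$ is its \emph{Crouzeix ratio}. When no domain is named, extremal functions refer to $W(A)^\circ$. Crouzeix \cite{Cr04,Cr07} conjectured that $\psi(A)\le2$ and proved that $\psi(A)\le 11.08$. Crouzeix and Palencia \cite{CP} obtained $1+\sqrt2$, and proofs of the conjecture were given in 2026 by Jin \cite{Jin} and by Lorist and Schwenninger \cite{LS}.

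Much less is known about the extremal functions. By \cite[Theorem 2.1]{Cr04}, each has the form $B\circ\phi$, where $\phi$ maps $\Omega$ conformally onto $\D$ and $B$ is a Blaschke product of degree at most $n-1$. We call $\deg B$ the \emph{degree} of the extremal function. First-order conditions for extremality were developed in \cite{CGL,BGGRSW,RW}, and Li \cite{Li} worked out several special families.

Bickel, Gorkin, Greenbaum, Ransford, Schwenninger and Wegert asked what the degree is for a given matrix \cite[Questions 1.2 and 3.5]{BGGRSW}. They found an open set of matrices on which it equals $n-1$. Their experiments with random matrices pointed the other way: only one of $500$ samples of size $5$ appeared to have degree $4$. They also asked whether their orthogonality and representation theorems could help to characterize extremal functions \cite[Question 1.3]{BGGRSW}.

We know of no earlier general bound on the degree other than the one given by the minimal polynomial. For large Ginibre matrices, the numerical range was determined in \cite{CGLZ} and the Crouzeix ratio was studied in \cite{CGT}, but neither paper determines the degree.

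\subsection{Main Results}
Section~\ref{sec:general} concerns arbitrary matrices. We use a second variation to prove Theorem~\ref{T:second}: if an extremal function for $(A,\Omega)$ has degree $d$, then
\[
\|b(\phi(A))\|\ge \frac1{K(A,\Omega)}\quad\text{for \emph{every} Blaschke product $b$ of degree at most $d$.}
\]
Thus a single Blaschke product that is small at $\phi(A)$ bounds the degree of all extremal functions. To apply this to the numerical range, put
\[
\beta(A):=\min_{z\in\C,\ \|x\|=1}\bigl(\|(A-z)x\|^2+\|(A-z)^*x\|^2\bigr)^{1/2}.
\]
For fixed $x$, the minimum occurs at $z=\langle Ax,x\rangle$. It follows that $\beta(A)$ is the Frobenius distance from $A$ to the matrices that share an eigenvector with their adjoint. Theorem~\ref{T:beta} states that, if $\beta(A)>0$, then the degree $d$ of each extremal function satisfies
\begin{equation}\label{E:main}
d+1\le 15\,\psi(A)\Bigl(\frac{\diam W(A)}{\beta(A)}\Bigr)^2 .
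\end{equation}
The factor $15\,\psi(A)$ is at most $30$, and Example~\ref{X:sharp} shows that \eqref{E:main} is sharp up to a constant. As a consequence, adding complex Gaussian noise of size $\varepsilon\in[n^{-1/2},1]$ to any contraction makes the degree $O(\varepsilon^{-2})$ with high probability (Corollary~\ref{C:smooth}).

In Section~\ref{sec:Rdiag} we solve the extremal problem on centered disks for $R$-diagonal operators. Theorem~\ref{T:R} expresses the best constant, and a second number $D\ge1$, as explicit functions of the radius and of the singular value distribution. For a finite Blaschke product $B$, let $\Lambda(B)$ be the norm of the integral operator with kernel
\begin{equation}\label{E:kernel}
\Bigl|\frac{B(\zeta)-B(\eta)}{\zeta-\eta}\Bigr|^2
\end{equation}
on $L^2(\T,dm)$, where $dm$ is normalized arc length. For radii strictly between the spectral radius and the norm, the extremal functions are exactly the nonconstant $B$ with $\Lambda(B)=D$, or with $\Lambda(B)\le D$ when the function $z$ is extremal. Their degrees are the integers in $[1,D]$.

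Section~\ref{sec:random} returns to matrices. Degree is not continuous under locally uniform convergence, because zeros can escape to the circle. We exclude this for matrices converging strongly to an $R$-diagonal operator whose modulus is not scalar. The tools are the orthogonality theorem and the representing density of \cite{BGGRSW}. Theorem~\ref{T:limit} then gives the limiting Crouzeix ratio and the bound $d\le D$. By Corollary~\ref{C:one}, the degree is exactly one, with high probability, for Ginibre matrices and for sums of three or more independent Haar unitaries. This explains the trend observed in \cite{BGGRSW}.

When $D\ge2$ the limit operator has extremal functions of several degrees, and our results do not choose among them.

\begin{question}
For bi-unitarily invariant random matrices with $D>2$, which degrees in $[1,D]$ occur with non-vanishing probability?
\end{question}

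\section{Degree Bounds for General Matrices}\label{sec:general}

Unimodular constants are counted as Blaschke products of degree zero.

\subsection{Bounds via the Second Variation}

\begin{theorem}\label{T:second}
Let $A$ be a matrix, let $\Omega\supset\sigma(A)$ be a bounded simply connected domain, and let $\phi$ map $\Omega$ conformally onto $\D$. If some extremal function for $(A,\Omega)$ has degree $d$, then $\|b(\phi(A))\|\ge1/K(A,\Omega)$ for every Blaschke product $b$ of degree at most $d$.
\end{theorem}

\begin{proof}
Put $T=\phi(A)$ and $K=K(A,\Omega)$, and let $B\circ\phi$ be the given extremal function. A Blaschke product of degree less than $d$ is a locally uniform limit of products of degree $d$, so we may assume that $\deg b=d$.

For a polynomial $p$ of degree at most $d$, set $p^\#(z)=z^d\,\overline{p(1/\bar z)}$. We can write $B=q^\#/q$ and $b=p^\#/p$, where $p$ and $q$ have no zeros in $\overline\D$. For small $t\in\C$, the function
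\[
\frac{(q+tp^\#)^\#}{q+tp^\#}=\frac{B+\bar t\,p/q}{1+t\,b\,p/q}
\]
is again a Blaschke product, so its value at $T$ has norm at most $K$. With $F=B(T)$ and $M=(p/q)(T)$, this says that
\begin{equation}\label{E:var}
\|(F+\bar tM)x'\|^2\le K^2\|(I+t\,b(T)M)x'\|^2\quad\text{for all vectors }x'.
\end{equation}
Choose unit vectors $x,y$ with $Fx=Ky$, and put $\xi=Mx$ and $\eta=M^*y$. Both are nonzero because $M$ is invertible. Take $x'=x+te$ in \eqref{E:var}, with $e$ fixed, and average over the argument of $t$. The constant terms agree, and comparison of the coefficients of $|t|^2$ gives
\[
2K\Re\langle e,\eta\rangle+\|Fe\|^2+\|\xi\|^2\le K^2\|e+b(T)\xi\|^2 .
\]
Now choose $e=\eta/K-b(T)\xi$ and discard $\|Fe\|^2$. We obtain
\[
\|\xi\|^2+\|\eta\|^2\le 2K\Re\langle b(T)\xi,\eta\rangle\le K\|b(T)\|\,(\|\xi\|^2+\|\eta\|^2).\qedhere
\]
\end{proof}

\begin{remark}
Taking $b$ with $b(T)=0$ recovers the bound $d\le n-1$. More generally, $\|T^k\|<1/K$ implies $d<k$. When $K=1$, the theorem says that if one Blaschke product of degree $d$ has norm one at the contraction $T$, then they all do. That case is due to Gau and Wu \cite{GW}.
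\end{remark}

\subsection{Bounds via the Distance to a Reducing Eigenvector}

\begin{theorem}\label{T:beta}
If $A$ is a matrix with $\beta(A)>0$, then $\sigma(A)\subset W(A)^\circ$, and the degree $d$ of every extremal function satisfies \eqref{E:main}.
\end{theorem}

The Blaschke product to be used in Theorem~\ref{T:second} comes from the following argument of Fisher and Micchelli \cite{FM}.

\begin{lemma}\label{L:Borsuk}
Given $d$ linear functionals on $H^\infty(\D)$ that are continuous under bounded pointwise convergence, there is a Blaschke product of degree at most $d$ on which they all vanish.
\end{lemma}

\begin{proof}
Let $c$ be a unit vector in $\C^{d+1}$. By the Carath\'eodory--Fej\'er theorem, there is a unique function of least supremum norm whose first $d+1$ Taylor coefficients form $c$. It is a positive multiple of a Blaschke product $b_c$ of degree at most $d$. The least norm is continuous in $c$, so uniqueness and Montel's theorem show that $c\mapsto b_c$ is odd and continuous for locally uniform convergence. The functionals thus define an odd continuous map from $S^{2d+1}$ to $\C^d$. It has a zero by the Borsuk--Ulam theorem.
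\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:beta}]
Write $\beta=\beta(A)$ and $\delta=\diam W(A)$. Let $z\in\partial W(A)$, let $\nu$ be an outward unit normal to a supporting line at $z$, and put $X=\bar\nu(z-A)$. Then $0\le\Re X\le\delta I$, so $\|(\Re X)y\|^2\le\delta\,\Re\langle Xy,y\rangle$. Since $X^*=2\Re X-X$, we have
\begin{equation}\label{E:coercive}
\beta^2\|y\|^2\le\|Xy\|^2+\|X^*y\|^2\le3\|Xy\|^2+8\delta\,\Re\langle Xy,y\rangle .
\end{equation}
Hence $X$ is invertible, and so $\sigma(A)\subset\Omega:=W(A)^\circ$.

Put $R(z)=(z-A)^{-1}$ and apply \eqref{E:coercive} to $y=\nu R(z)x$, where $\|x\|=1$. The last term becomes a multiple of the double-layer kernel of \cite{DD}. We have $\int_{\partial\Omega}\nu R(z)\,|dz|=2\pi I$, and the convex curve $\partial\Omega$ has length at most $\pi\delta$. Integration therefore gives
\begin{equation}\label{E:square}
\int_{\partial\Omega}\|R(z)x\|^2\,|dz|\le\frac{19\pi\delta}{\beta^2}.
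\end{equation}
Interchanging $X$ and $X^*$ gives the same estimate for $R(z)^*$.

Let $z_0,\dots,z_d$ divide $\partial\Omega$ into arcs of equal length. For $b\in H^\infty(\D)$, a primitive of $b\circ\phi$ is Lipschitz on $\overline\Omega$ with constant $\|b\|_\infty$. Let $g$ be the primitive with $g(z_0)=0$. By dominated convergence, Lemma~\ref{L:Borsuk} applies to the functionals $b\mapsto g(z_j)$, $1\le j\le d$. It provides a Blaschke product $b$ of degree at most $d$ for which $g$ vanishes at every $z_j$. Then $|g|\le\pi\delta/(2d+2)$ on $\partial\Omega$. For unit vectors $x,x'$, Cauchy's formula for $g'$ and \eqref{E:square} yield
\[
|\langle b(\phi(A))x,x'\rangle|=\Bigl|\frac1{2\pi i}\int_{\partial\Omega}g(z)\langle R(z)x,R(z)^*x'\rangle\,dz\Bigr|\le\frac{19\pi}{4}\,\frac{\delta^2}{(d+1)\beta^2}.
\]
Since $19\pi/4<15$, Theorem~\ref{T:second} completes the proof.
\end{proof}

The next example is a perturbation of the Crabb matrix used in \cite[Theorem 3.9]{BGGRSW}.

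\begin{example}\label{X:sharp}
Let $d\ge3$ and $\theta=1/(4\sqrt d)$. Set $\epsilon_0=1$, $\epsilon_d=-1$, and $\epsilon_k=(-1)^k\theta$ for $0<k<d$. Define $A$ on $\C^{d+1}$ by $Ae_d=0$ and
\[
Ae_{k-1}=w_ke_k,\qquad w_k=\sqrt{(1+\epsilon_{k-1})(1-\epsilon_k)}\qquad(1\le k\le d).
\]
The arithmetic--geometric mean inequality gives $\sum_k w_k|x_{k-1}x_k|\le\|x\|^2$, with equality for a suitable positive vector. By rotational symmetry, $W(A)=\overline\D$. For $i<j$,
\[
(w_{i+1}\cdots w_j)^2=(1+\epsilon_i)(1-\epsilon_j)(1-\theta^2)^{j-i-1}.
\]
This is at least $15/4$ for $(i,j)=(0,d)$ and at most $5/2$ otherwise. The numbers $p_j=\max_{i\le j}w_{i+1}\cdots w_j$, with the empty product included, therefore lie in $[1,\|A^d\|]$. Since $p_j\ge w_jp_{j-1}$, conjugation by $\operatorname{diag}(p_j)$ turns $A$ into a contraction. By von Neumann's inequality, $z^d$ is extremal.

The matrix $A^*A-AA^*$ is diagonal, with entries of modulus at least $2\theta$. It is unchanged when $A$ is replaced by $A-z$, and $\|A-z\|\le3$ for $|z|\le1$. Applying it to a vector at which $\beta(A)$ is attained gives $2\theta\le3\sqrt2\,\beta(A)$. Hence
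\[
d\ge\frac1{288}\Bigl(\frac{\diam W(A)}{\beta(A)}\Bigr)^2 .
\]
\end{example}

A real or complex \emph{Ginibre matrix} $G_n$ is an $n\times n$ matrix whose entries are independent standard real or complex Gaussian variables divided by $\sqrt n$. We use the standard fact that $\|G_n\|\le3$ outside an event of exponentially small probability.

\begin{corollary}\label{C:smooth}
There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let $A$ be an $n\times n$ contraction with $n\ge2$, let $n^{-1/2}\le\varepsilon\le1$, and let $G_n$ be a complex Ginibre matrix. With probability at least $1-c_1e^{-c_2n}$, the spectrum of $A+\varepsilon G_n$ is interior to its numerical range, and all its extremal functions have degree at most $c_3\varepsilon^{-2}$.
\end{corollary}

\begin{proof}
Put $\theta=10^{-4}$. By Theorem~\ref{T:beta}, it suffices to estimate the probability that $\|G_n\|\le3$ and $\beta(A+\varepsilon G_n)\le\theta\varepsilon$. Fix a $\theta\varepsilon$-net of the disk $|z|\le4$ with at most $81n/\theta^2$ points. On this event there are a net point $z$ and a unit vector $x$ such that, with $A'=(A-z)/\varepsilon$, both $\|(A'+G_n)x\|$ and $\|(A'+G_n)^*x\|$ are at most $2\theta$. In particular,
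\[
\|x\|':=\max(\|x\|,\|A'x\|,\|A'^*x\|)\le5 .
\]
By a volume comparison, the unit vectors with $\|x\|'\le5$ contain a deterministic $\theta$-net for $\|\cdot\|'$ with at most $(11/\theta)^{2n}$ points. At some point $x'$ of this net, both $\|(A'+G_n)x'\|$ and $\|(A'+G_n)^*x'\|$ are at most $6\theta$.

For fixed $x'$, the components of $G_nx'$ and $G_n^*x'$ orthogonal to $x'$ are independent Gaussian vectors with densities at most $(n/\pi)^{n-1}$. Each lies in a given ball of radius $6\theta$ with probability at most $(36n\theta^2)^{n-1}/(n-1)!\le(14\theta)^{2n-2}$. The union bound is $81n\theta^{-2}(11/\theta)^{2n}(14\theta)^{4n-4}$, which decays exponentially.
\end{proof}

\section{Extremal Functions for $R$-diagonal Operators}\label{sec:Rdiag}

Let $\mu$ be a compactly supported probability measure on $[0,\infty)$ that is not a point mass. Let $(\mathcal M,\tau)$ be the tracial free product of $L^\infty(\T)$ and $L^\infty(\mu)$. The two coordinate functions $u$ and $h$ act on $\HH=L^2(\mathcal M,\tau)$ by left multiplication. The product $a=uh$ is the \emph{$R$-diagonal operator} with singular value distribution $\mu$; see \cite{NS}. Its spectrum was found by Haagerup and Larsen \cite{HL}, and the growth of its resolvent by Haagerup, Kemp and Speicher \cite{HKS}. Put
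\[
r_0=\Bigl(\int t^2\,d\mu\Bigr)^{1/2},\qquad r_1=\max\supp\mu=\|a\|.
\]
For $r_0<r<r_1$, define
\begin{equation}\label{E:K}
K(r):=\min\Bigl\{K\ge \frac{r_1}{r}:\ \int v_K\,d\mu\le1\Bigr\},\qquad v_K(t):=\frac{(K^2-1)r^2}{K^2r^2-t^2}\in(0,\infty].
\end{equation}
To see that the minimum exists, rescale so that $r=1$. Then
\[
(K^2-1)\Bigl(\int v_K\,d\mu-1\Bigr)=r_0^2-1+\int\frac{(t^2-1)^2}{K^2-t^2}\,d\mu .
\]
The right side is a continuous decreasing function of $K$, with values in $(-\infty,\infty]$ and a negative limit. This also shows that $v:=v_{K(r)}$ has integral $1$ whenever $K(r)>r_1/r$. Finally, set
\begin{equation}\label{E:D}
D(r):=1+\frac1{K(r)^2\int(v-1)^2\,d\mu}\quad\text{if $\int v\,d\mu=1$ and $v\in L^2(\mu)$},
\end{equation}
and $D(r):=1$ otherwise.

\begin{theorem}\label{T:R}
The spectral radius of $a$ is $r_0$, and its numerical radius $w$ lies in $(r_0,r_1)$. Let $r_0<r<r_1$. Then $K(a,r\D)=K(r)$. A function $f\in H_1^\infty(\D)$ is extremal for $(a/r,\D)$ if and only if it is a nonconstant finite Blaschke product and
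\[
\Lambda(f)=D(r)\ \text{ in the case }K(r)>r_1/r,\qquad
\Lambda(f)\le D(r)\ \text{ in the case }K(r)=r_1/r .
\]
The degrees of the extremal functions are exactly the integers in $[1,D(r)]$.
\end{theorem}

The kernel \eqref{E:kernel} enters through compressions of the shift. Let $B=q^\#/q$ have degree $d\ge1$, let
\[
\KK=H^2\ominus BH^2=\{p/q:\deg p<d\},
\]
and let $S$ be the compression to $\KK$ of multiplication by $z$. Its spectral radius is less than $1$, so for operators $Y$ on $\KK$ we may define
\[
\LL(Y)=Y+\sum_{k\ge1}\bigl(S^kYS^{*k}+S^{*k}YS^k\bigr).
\]
The following lemma is proved in the appendix.

\begin{lemma}\label{L:Lambda}
\begin{enumerate}
\item[(i)] The map $\LL$ is self-adjoint for the trace inner product. If $Y\ge0$ and $Y\ne0$, then $\LL(Y)$ is positive definite.
\item[(ii)] There is a positive definite $Z$ with $\LL(Z)=\Lambda(B)Z$.
\item[(iii)] On Blaschke products of degree $d$, the range of $\Lambda$ is $[d,\infty)$. The value $d$ is taken exactly at the unimodular multiples of $z^d$.
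\end{enumerate}
\end{lemma}

\subsection{An Optimal Similarity}

Rescale so that $r=1$, and write $T=a$, $K=K(1)$, $D=D(1)$ and $s=K^2>1$. As in the norm computations of \cite{AO}, we sort reduced words by their first letter. Let $\HH_0$ be the closed span of $1$ and the reduced words that begin with a centered function of $h$. Then $\HH=\bigoplus_{k\in\mathbb Z}u^k\HH_0$. Let $E_\pm$ be the projection onto $\bigoplus_{\pm k>0}u^k\HH_0$, and write $E=E_+$ and $E^\perp=I-E$. A centered function of $h$ maps $u^k\HH_0$ into $\HH_0$ when $k\ne0$. Hence, for continuous $\varphi$ and $i,j\in\{+,-\}$,
\begin{equation}\label{E:free}
E^\perp=uE_-u^*,\qquad E_i\,\varphi(h)E_j=\delta_{ij}\Bigl(\int\varphi\,d\mu\Bigr)E_i .
\end{equation}
In particular $E^\perp TE=0$, and the operator $C:=E+E^\perp T=E_++uE_-h$ satisfies
\begin{equation}\label{E:C}
C\varphi(h)C^*=\Bigl(\int\varphi\,d\mu\Bigr)E+\Bigl(\int t^2\varphi\,d\mu\Bigr)E^\perp .
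\end{equation}
Define
\[
P=E+sE^\perp,\qquad \Delta=P-T^*PT=s-h^2-(s-1)C^*C,\qquad Q=T^*ET-E=h^2-C^*C .
\]
Directly from the definitions,
\begin{equation}\label{E:id}
sE^\perp=\Delta+Q+sT^*E^\perp T,\qquad P=\Delta+Q+C^*PC,\qquad t^2v=1+s(v-1).
\end{equation}

Norms need not be attained on $\HH$. We therefore also work in unital $*$-representations of the $C^*$-algebra $\mathfrak A$ generated by $u,h,E$, and keep the same letters for the images. All the relations above persist. The norm of an element of $\mathfrak A$ is attained at a vector in some representation, for instance an ultrapower of $\HH$, and is exceeded in none.

For $f\in H_1^\infty(\D)$, let $\mathcal H(f)$ be the de Branges--Rovnyak space, with reproducing kernel $(1-\overline{f(\zeta)}f(z))/(1-\bar\zeta z)$. It is contained in $H^2$ and is invariant under the backward shift. It is finite-dimensional only if $f$ is a finite Blaschke product, in which case it equals $H^2\ominus fH^2$; see \cite{Sa}.

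\begin{lemma}\label{L:sos}
We have $\Delta\ge0$, the spectral radius of $a$ is $r_0$, and $r_0<w<r_1$. If $f\in H_1^\infty(\D)$ and $(e_j)$ is an orthonormal basis of $\mathcal H(f)$, then in every representation
\begin{equation}\label{E:sos}
s\|x\|^2-\|f(T)x\|^2=(s-1)\bigl(\|Ex\|^2+\|E^\perp f(T)x\|^2\bigr)+\sum_j\|\Delta^{1/2}e_j(T)x\|^2 .
\end{equation}
In particular, $\|f(T)\|\le K$.
\end{lemma}

\begin{proof}
By \eqref{E:K} and \eqref{E:id}, both $\int v\,d\mu$ and $\int t^2v\,d\mu$ are at most $1$. So \eqref{E:C} gives $(s-1)C(s'-h^2)^{-1}C^*\le I$ for $s'>s$. This is equivalent to $(s-1)C^*C\le s'-h^2$. Letting $s'\downarrow s$ proves that $\Delta\ge0$.

Thus $a/r$ is similar to a contraction for every $r\in(r_0,r_1)$. On the other hand, $a$ maps the vector $1$ and every vector of $\ran E$ into $\ran E$, and it multiplies their norms by $r_0$. Hence the spectral radius is $r_0$.

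If $w=r_1$, then the spectral radius would also be $r_1$, which is false. Suppose that $w=r_0$. In an ultrapower, $a$ has a unit eigenvector $\xi$ whose eigenvalue has modulus $w$. This eigenvalue is on the boundary of the numerical range, so $\xi$ is also an eigenvector of $a^*$, and hence of $h$ and of $u$. Then $\|E_+\xi\|=\|E_+u\xi\|=\|(I-E_-)\xi\|$, so $\xi=E_+\xi+E_-\xi$. By \eqref{E:free}, the spectral measure of $h$ at $\xi$ is $\mu$. This makes $\mu$ a point mass, a contradiction.

Finally, $1-\overline{f(\zeta)}f(z)=\sum_j\overline{e_j(\zeta)}(1-\bar\zeta z)e_j(z)$ locally uniformly. The substitution $\bar\zeta^kz^l\mapsto T^{*k}PT^l$ is continuous for this convergence because $r_0<1$. It gives $P-f(T)^*Pf(T)=\sum_je_j(T)^*\Delta e_j(T)$, which is \eqref{E:sos}.
\end{proof}

\subsection{The Cases of Equality}

We first describe $\ker\Delta$. In a given representation, let $N=\ker(s-h^2)$.

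\begin{lemma}\label{L:kernel}
We have $N\subset\ker C$. If $D=1$, then $\ker\Delta=N$. If $D>1$, put $\kappa=1/(D-1)$. Then $J:=v(h)C^*$ is bounded, belongs to $\mathfrak A$, and satisfies
\[
CJ=I,\qquad J^*QJ=\kappa P,\qquad \ker\Delta=\ran J\oplus N .
\]
In both cases $\langle P\xi,\xi\rangle\le D\langle Q\xi,\xi\rangle$ for all $\xi\in\ker\Delta$, with equality if $K>r_1$.
\end{lemma}

\begin{proof}
By \eqref{E:C}, the spectral measure of $h$ at $C^*y$ is $(\|Ey\|^2+t^2\|E^\perp y\|^2)\,d\mu(t)$. Since $v$ is integrable, $\mu(\{K\})=0$. Hence $\ran C^*\perp N$, and $N\subset\ker C\cap\ker\Delta$.

Let $\Delta\xi=0$ and $y=C\xi$. Then $(s-h^2)\xi=(s-1)C^*y$. So $C^*y$ is in the domain of the possibly unbounded operator $v(h)$ on $N^\perp$, and
\[
\xi=v(h)C^*y+\eta\quad\text{with }\eta\in N .
\]
If $y\ne0$, it follows that $v\in L^2(\mu)$. Applying $C$ then gives $y=(\int v\,d\mu)Ey+(\int t^2v\,d\mu)E^\perp y$. By \eqref{E:id}, this forces $\int v\,d\mu=1$, so $D>1$.

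Conversely, let $D>1$. By \eqref{E:C}, the operators $\min(v,k)(h)\,C^*$ converge in norm to $J$ as $k\to\infty$, and $CJ=I$. Hence $\Delta J=0$. Since $\kappa=s\int(v-1)^2d\mu$, the last identity in \eqref{E:id} gives $\int t^2v^2\,d\mu=1+\kappa$ and $\int t^4v^2\,d\mu=1+s\kappa$. Therefore $J^*h^2J=I+\kappa P$, that is, $J^*QJ=\kappa P$.

For $\xi,y,\eta$ as above, \eqref{E:id} gives $\langle P\xi,\xi\rangle=\langle Q\xi,\xi\rangle+\langle Py,y\rangle$. If $D=1$, then $y=0$. If $D>1$, then $\langle Q\xi,\xi\rangle=\kappa\langle Py,y\rangle+s\|\eta\|^2$. The last assertion follows, since $N=\{0\}$ when $K>r_1$.
\end{proof}

\begin{lemma}\label{L:Xi}
Let $B$ be a nonconstant finite Blaschke product. In any representation, the formula $\Xi g=g(T)x$ gives a linear bijection between the vectors $x$ with $\|B(T)x\|=K\|x\|$ and the linear maps $\Xi:\KK\to\ker\Delta$ satisfying
\begin{equation}\label{E:star}
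C\Xi=ET\Xi S^*+E^\perp\Xi S .
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{E:star} means that $E\Xi=ET\Xi S^*$ and $E^\perp T\Xi=E^\perp\Xi S$. If $g$ and $zg$ both lie in $\KK$, these relations give $\Xi(zg)=T\Xi g$. So every solution has the form $\Xi g=g(T)x$ for exactly one vector, namely $x=q(T)\Xi(1/q)$. For a map of this form,
\[
\Xi g-T\Xi S^*g=g(0)x,\qquad T\Xi g-\Xi Sg=\langle zg,B\rangle B(T)x .
\]
Neither $g(0)$ nor $\langle zg,B\rangle$ vanishes identically on $\KK$. Thus \eqref{E:star} is equivalent to $Ex=0$ and $E^\perp B(T)x=0$. Now apply \eqref{E:sos}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:R}]
By Lemmas~\ref{L:sos} and \ref{L:Lambda}(iii), it remains to show that $\|f(T)\|=K$ holds exactly for the functions listed.

\emph{Step 1: $f$ is a finite Blaschke product.} Suppose that $\|f(T)x\|=K$ for a unit vector $x$ in some representation. By \eqref{E:sos}, $\Delta g(T)x=0$ for all $g\in\mathcal H(f)$. Since $P=\sum_{k\ge0}T^{*k}\Delta T^k$, we can choose $y$ so that
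\[
\varphi(z)=\sum_{k\ge0}\langle y,\Delta T^kx\rangle z^k
\]
is not identically zero. This function is holomorphic near $\overline\D$, and it is orthogonal to $\mathcal H(f)$ in $H^2$. By backward shift invariance, so are all the functions $z^k\varphi$. Their closed span has finite codimension, because the inner factor of $\varphi$ is a finite Blaschke product. Hence $\mathcal H(f)$ is finite-dimensional, and $f$ is a finite Blaschke product $B$. It is nonconstant because $K>1$.

\emph{Step 2: necessity of the condition on $\Lambda(B)$.} Let $\Xi$ correspond to $x$ as in Lemma~\ref{L:Xi}, and put
\[
Y=\Xi^*Q\Xi,\qquad Y_1=\Xi^*E\Xi,\qquad Y_2=s\,\Xi^*T^*E^\perp T\Xi .
\]
By \eqref{E:star} and \eqref{E:id}, $Y_1=S(Y_1+Y)S^*$ and $Y_2=S^*(Y_2+Y)S$. Iteration gives
\begin{equation}\label{E:sums}
Y_1=\sum_{k\ge1}S^kYS^{*k},\qquad s\,\Xi^*E^\perp\Xi=Y+Y_2=\sum_{k\ge0}S^{*k}YS^k .
\end{equation}
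Adding these and using Lemma~\ref{L:kernel}, we obtain
\[
\LL(Y)=\Xi^*P\Xi\le DY,\quad\text{with equality if }K>r_1 .
\]
Since $\Xi\ne0$, it follows that $Y\ge0$ and $Y\ne0$. By Lemma~\ref{L:Lambda}(i), $\LL(Y)$ is positive definite, and hence so is $Y$. Taking the trace against the operator $Z$ of Lemma~\ref{L:Lambda}(ii) gives $\Lambda(B)\le D$, with equality if $K>r_1$.

\emph{Step 3: sufficiency.} Let $B$ satisfy the condition of the theorem. If $D=1$, then $K=r_1=\|T\|$ and $B$ is a unimodular multiple of $z$, so $\|B(T)\|=K$.

Suppose that $D>1$. For a linear map $X$ from $\KK$ into a representation space, put
\[
\mathcal VX=ETJXS^*+E^\perp JXS,\qquad R_1=X^*EX,\qquad R_2=sX^*E^\perp X,\qquad R=R_1+R_2 .
\]
The relation $CJ=I$ says that $EJ=E$ and $E^\perp TJ=E^\perp$. Together with $J^*QJ=\kappa P$ and \eqref{E:id}, it shows that replacing $X$ by $\mathcal VX$ replaces
\[
R_1\ \text{ by }\ S(R_1+\kappa R)S^*,\qquad R_2\ \text{ by }\ S^*(R_2+\kappa R)S .
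\]
Let $Z_1=\sum_{k\ge0}S^{*k}ZS^k$ and $Z_2=\sum_{k\ge0}S^kZS^{*k}$. The formula $\|X\|_Z^2=\tr(Z_1R_1+Z_2R_2)$ defines a Hilbert space norm equivalent to the operator norm. We have $S^*Z_1S=Z_1-Z$ and $SZ_2S^*=Z_2-Z$, and the sum of these two operators is $(\Lambda(B)-1)Z$. Consequently,
\begin{equation}\label{E:iso}
\|\mathcal VX\|_Z^2=\|X\|_Z^2+\kappa\,(\Lambda(B)-D)\tr(ZR).
\end{equation}

Assume first that $\Lambda(B)=D$, and work on $\HH$. Then $\mathcal V$ is an isometry. For continuous $\varphi$, the operators $E_\pm$ annihilate $\varphi(h)1$, so $C\varphi(h)1=0$ and $J^*1=0$. The range of every $\mathcal VX$ is thus orthogonal to $1$, and $\mathcal V$ is not surjective. By the Wold decomposition, the number $1$ is an approximate eigenvalue of $\mathcal V$. In an ultrapower we obtain $X\ne0$ with $\mathcal VX=X$. Then $\Xi=JX$ is a nonzero solution of \eqref{E:star} with range in $\ker\Delta$.

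Assume next that $\Lambda(B)<D$, so that $K=r_1\in\sigma(h)$. Choose a representation with $N\ne\{0\}$ and a nonzero map $\Theta:\KK\to N$. By \eqref{E:iso}, $\mathcal V$ is a strict contraction, so we can solve
\[
X=\mathcal VX+ET\Theta S^*+E^\perp\Theta S .
\]
Then $\Xi=JX+\Theta$ solves \eqref{E:star} and has range in $\ker\Delta$. It is nonzero because $\ran J\perp N$. In both cases, Lemma~\ref{L:Xi} gives $\|B(T)\|=K$.
\end{proof}

\section{Extremal Functions of Random Matrices}\label{sec:random}

\subsection{Zeros and the Representing Density}

Let $T$ be an operator with spectral radius $r(T)<1$, and let $x$ be a unit vector. The function
\[
\rho_x(z)=\langle(I-T/z)^{-1}x,x\rangle+\langle x,(I-\bar zT)^{-1}x\rangle-1
\]
is holomorphic for $r(T)<|z|<1/r(T)$. It is real on $\T$, and $\int\zeta^j\rho_x\,dm=\langle T^jx,x\rangle$ for $j\ge0$. When $x$ is an extremal vector of a matrix, $\rho_x|_\T$ is the representing density of \cite[Theorem 4.6]{BGGRSW}.

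\begin{lemma}\label{L:zeros}
Let $T$ be a matrix with $r(T)<1$, and let $B$ be extremal for $(T,\D)$, with extremal vector $x$. If $B(\alpha)=0$ and $r(T)<|\alpha|<1$, then $\rho_x(\alpha)=0$.
\end{lemma}

\begin{proof}
By \cite[Theorem 4.1]{BGGRSW}, every factorization $B=f_1f_2$ in $H_1^\infty(\D)$ satisfies
\[
\|B(T)\|^2\langle f_1(T)x,x\rangle=\langle B(T)x,f_2(T)x\rangle .
\]
Take $f_1=(z-\alpha)/(1-\bar\alpha z)$. Since $f_2(T)=B(T)f_1(T)^{-1}$ and $B(T)^*B(T)x=\|B(T)\|^2x$, we get $\langle f_1(T)x,x\rangle=\langle x,f_1(T)^{-1}x\rangle$. Multiply by $\bar\alpha$ and substitute
\[
\bar\alpha f_1(z)=-1+\frac{1-|\alpha|^2}{1-\bar\alpha z},\qquad
\frac{\alpha}{f_1(z)}=-|\alpha|^2-\frac{1-|\alpha|^2}{1-z/\alpha}.
\]
The result is $(1-|\alpha|^2)\overline{\rho_x(\alpha)}=0$.
\end{proof}

\begin{lemma}\label{L:positive}
Let $T=a/r$ with $r_0<r<r_1$. Let $B$ be extremal for $(T,\D)$, and let $x$ be a unit vector in a representation of $\mathfrak A$ with $\|B(T)x\|=K(r)$. Then $\rho_x>0$ on $\T$.
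\end{lemma}

\begin{proof}
Use the notation of Step 2 above. Since $Y$ is positive definite, $Y=\sum_i\langle\cdot,y_i\rangle y_i$ for some basis $(y_i)$ of $\KK$. Let $\Pi$ project $H^2$ onto $\KK$. The vector $B(T)x$ lies in the $T$-invariant subspace $\ran E$, so $E^\perp T^jx=E^\perp\Xi\Pi z^j$. Also $x=E^\perp x$. Hence \eqref{E:sums} gives, for $j\ge0$,
\[
s\langle T^jx,x\rangle=\sum_{k\ge0}\langle Y\Pi z^{j+k},\Pi z^k\rangle=\int_\T\zeta^j\sum_i|y_i|^2\,dm .
\]
Therefore $\rho_x=s^{-1}\sum_i|y_i|^2$ on $\T$. The $y_i$ have no common zero on $\T$, because $1/q$ is in their span.
\end{proof}

\subsection{Convergence of the Degree}

A sequence of matrices $A_n$, of any sizes, \emph{converges strongly} to $a$ if $\|p(A_n,A_n^*)\|\to\|p(a,a^*)\|$ for every noncommutative polynomial $p$. We use three known instances.
\begin{enumerate}
\item[(a)] Let $A_n=U_n\Sigma_nV_n$, where $U_n,V_n$ are independent Haar unitaries and $\Sigma_n\ge0$ is deterministic and diagonal. Suppose that the empirical distribution of the diagonal entries tends to $\mu$, and that their greatest distance from $\supp\mu$ tends to $0$. Then $A_n\to a$ strongly, almost surely \cite[Theorem 1.4]{CM}.
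\item[(b)] Complex and real Ginibre matrices converge strongly, almost surely, to the circular operator \cite{HT,Sch}. This is the case $d\mu=\pi^{-1}\sqrt{4-t^2}\,dt$ on $[0,2]$.
\item[(c)] A sum of $\ell$ independent Haar unitaries converges strongly, almost surely, to a sum of $\ell$ free Haar unitaries \cite{CM}, which is $R$-diagonal \cite{NS}. The same holds in probability for independent uniform permutation matrices, restricted to the orthogonal complement of the constant vectors \cite{BC}.
\end{enumerate}

\begin{theorem}\label{T:limit}
Let $a$ and $w$ be as in Theorem~\ref{T:R}, and let $A_n\to a$ strongly. Then $W(A_n)^\circ$ contains $0$ and $\sigma(A_n)$ for large $n$, and $\psi(A_n)\to K(w)$.

Normalize the conformal maps $\phi_n:W(A_n)^\circ\to\D$ by $\phi_n(0)=0$ and $\phi_n'(0)>0$, and let $B_n\circ\phi_n$ be any extremal functions. Every subsequence of $(B_n)$ has a further subsequence that converges uniformly on $\overline\D$ to an extremal function $B$ for $(a/w,\D)$, with $\deg B_n=\deg B$. In particular, $1\le\deg B_n\le D(w)$ for all large $n$.
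\end{theorem}

\begin{proof}
The support functions of $W(A_n)$ are uniformly Lipschitz and converge to the constant $w$, since the $*$-distribution of $a$ is rotation invariant. So $W(A_n)\to w\overline\D$ in the Hausdorff metric. By Carath\'eodory's kernel theorem, $\phi_n(z)\to z/w$ locally uniformly on $w\D$.

Fix $r'\in(r_0,w)$ and $j$ with $\|a^j\|<r'^j$. For large $n$ we have $\|A_n^j\|<r'^j$, so $\|A_n^k\|=O(r'^k)$ uniformly in $n$. In particular, $\sigma(A_n)\subset W(A_n)^\circ$. Put $T_n=\phi_n(A_n)$ and $T=a/w$. Cauchy's formula on a circle of radius between $r'$ and $w$ gives $\|T_n-A_n/w\|\to0$ and
\begin{equation}\label{E:decay}
\|T_n^k\|\le M\vartheta^k\qquad(k\ge0,\ n\text{ large}),
\end{equation}
with fixed $M$ and $\vartheta<1$. Thus $T_n\to T$ strongly. By \eqref{E:decay}, $\|f_n(T_n)\|\to\|f(T)\|$ whenever $f_n\to f$ locally uniformly in $H_1^\infty(\D)$. Montel's theorem now shows that $\psi(A_n)\to K(w)$, and that every locally uniform limit point $B$ of $(B_n)$ is extremal for $(T,\D)$. By Theorem~\ref{T:R}, such a $B$ is a finite Blaschke product.

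Pass to a subsequence with $B_n\to B$, and let $x_n$ be extremal vectors for $B_n(T_n)$. Along a further subsequence, $\langle p(T_n,T_n^*)x_n,x_n\rangle$ converges for every $p$. The limit has modulus at most $\|p(T,T^*)\|$, so it defines a state on the unital $C^*$-algebra generated by $T$. Extend this state to $\mathfrak A$, and let $x$ be its GNS vector. By \eqref{E:decay}, $\|B(T)x\|=K(w)$, and $\rho_{x_n}\to\rho_x$ locally uniformly on $\vartheta<|z|<1/\vartheta$.

By Lemma~\ref{L:positive}, we can choose $\vartheta'\in(\vartheta,1)$ so that neither $\rho_x$ nor $B$ vanishes on $\vartheta'\le|z|\le1$. For large $n$, the function $\rho_{x_n}$ has no zero there. By Lemma~\ref{L:zeros}, neither has $B_n$. Hurwitz's theorem on $|z|<\vartheta'$ shows that $\deg B_n=\deg B$ for large $n$, and that the zeros of $B_n$ tend to those of $B$. This gives uniform convergence on $\overline\D$.
\end{proof}

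\begin{corollary}\label{C:one}
\begin{enumerate}
\item[(i)] There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for a real or complex Ginibre matrix $G_n$, the following holds with probability at least $1-c_1e^{-c_2n}$. Every matrix $A$ with $\|A-G_n\|\le\varepsilon_0$ satisfies $\sigma(A)\subset W(A)^\circ$, and all its extremal functions have degree one.
\item[(ii)] Fix $\ell\ge3$, and let $A_n$ be either of the sums in \textup{(c)}. With probability tending to one, all extremal functions of $A_n$ have degree one. Moreover, $\psi(A_n)\to\sqrt{2-1/\ell}$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
The appendix shows that $D(w)=1$ in case (i), and that $D(w)=\ell/(\ell-1)<2$ and $K(w)^2=2-1/\ell$ in case (ii). Part (ii) follows by applying Theorem~\ref{T:limit} along almost surely convergent subsequences.

For (i), let $a$ be circular. We claim that there are finitely many polynomials $p_i$ and a number $\delta>0$ such that every matrix $A$ satisfying
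\[
\bigl|\,\|p_i(A,A^*)\|-\|p_i(a,a^*)\|\,\bigr|<\delta\quad\text{for all }i
\]
has the stated properties. Otherwise, by enumerating the polynomials with coefficients in $\mathbb Q+i\mathbb Q$, we could build a strongly convergent sequence contradicting Theorem~\ref{T:limit}.

On the set $\|A\|\le4$, the functions $\|p_i(A,A^*)\|$ are Lipschitz in the operator norm, with constants independent of $n$. Extend them to all matrices with the same constants. By (b), their medians at $G_n$ tend to $\|p_i(a,a^*)\|$. Gaussian concentration shows that $G_n$ satisfies the inequalities above with $\delta/2$, as well as $\|G_n\|\le3$, outside an event of exponentially small probability. The Lipschitz bounds then supply $\varepsilon_0$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{L:Lambda}]
For $Y=\langle\cdot,y\rangle y$ and $g\in\KK$, Parseval's identity gives
\[
\langle\LL(Y)g,g\rangle=\sum_{k\in\mathbb Z}|\langle\zeta^kg,y\rangle|^2=\int_\T|g|^2|y|^2\,dm .
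\]
This is positive if $g$ and $y$ are nonzero, since both are rational. Let $k_\zeta$ be the reproducing kernel of $\KK$ at $\zeta\in\T$. Define a map $\Gamma$ from the operators on $\KK$, with the trace inner product, to $L^2(\T)$ by $(\Gamma Y)(\zeta)=\langle Yk_\zeta,k_\zeta\rangle$. Then $\Gamma^*\varphi=\int\varphi(\eta)\langle\cdot,k_\eta\rangle k_\eta\,dm(\eta)$, and the identity above says that $\LL=\Gamma^*\Gamma$. This proves (i).

The positive finite-rank operator $\Gamma\Gamma^*$ has kernel $|k_\eta(\zeta)|^2$, which is \eqref{E:kernel}. As this kernel is nonnegative, the largest eigenvalue $\Lambda(B)$ has an eigenfunction $\varphi\ge0$. Then $Z=\Gamma^*\varphi$ is nonzero and positive semidefinite, and $\LL(Z)=\Lambda(B)Z$. It is positive definite by (i), which proves (ii).

Since $\Gamma^*1=I$, we have $(\Gamma\Gamma^*1)(\zeta)=\|k_\zeta\|^2=|B'(\zeta)|$. Hence
\[
\Lambda(B)\ge\|B'\|_{L^2}\ge\|B'\|_{L^1}=d .
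\]
Equality forces $|B'|=d$ on $\T$, so that $B$ is a multiple of $z^d$. For $z^d$, the kernel is a nonnegative convolution kernel with integral $d$, so $\Lambda(z^d)=d$. For $B=z^{d-1}(z-\alpha)/(1-\alpha z)$, the number $\Lambda(B)$ is continuous in $\alpha\in[0,1)$, and $\|B'\|_{L^2}\to\infty$ as $\alpha\to1$. This proves (iii).
\end{proof}

It remains to compute the constants used in Corollary~\ref{C:one}. Put $g(\lambda)=\int(\lambda-t^2)^{-1}d\mu$ and $\lambda=K^2r^2$. The condition in \eqref{E:K} becomes $r^2\ge\lambda-1/g(\lambda)$. Where $K(r)>r_1/r$, equality holds, and differentiation gives $d(r^2)/d\lambda=1+g'/g^2=-\int(v-1)^2d\mu$. In this range, \eqref{E:D} therefore reads
\begin{equation}\label{E:slope}
D(r)=-rK'(r)/K(r).
\end{equation}

For the circular operator, $\Re a$ is semicircular with variance $1/2$, so $w=\sqrt2$. Also $r_1=2$ and $g(4)=1/2$. At $r=w$, the condition thus holds for $\lambda=4$, and $K(w)=r_1/w$. The function $v=2/(4-t^2)$ is not in $L^2(\mu)$, so $D(w)=1$.

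For a sum of $\ell\ge3$ free Haar unitaries, the symmetrization of $\mu$ is the spectral measure of the $\ell$-regular tree, and $a+a^*$ is the adjacency operator of the $2\ell$-regular tree. Kesten's formulas \cite{Ke} give $w=\sqrt{2\ell-1}$ and
\[
\lambda-\frac1{g(\lambda)}=\ell+\ell(\ell-1)\gamma^2,\quad\text{where }\sqrt\lambda=\frac1\gamma+(\ell-1)\gamma,\quad 0<\gamma\le\frac1{\sqrt{\ell-1}} .
\]
So for $\ell<r^2<2\ell$ we have $K(r)>r_1/r$ and, by \eqref{E:slope},
\[
K(r)^2=\frac{(\ell-1)r^2}{\ell(r^2-\ell)},\qquad D(r)=\frac{\ell}{r^2-\ell}.
\]
At $r=w$, these equal $2-1/\ell$ and $\ell/(\ell-1)$.

\end{document}
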